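\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\ep}{\epsilon}
\newcommand{\p}{\partial}
\newcommand{\pbar}{\bar\partial}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Eigenvalue spectra of Gaussian matrices with well-conditioned correlations:\\ a local law with logarithmic error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a set of self-consistent equations describes the eigenvalues of a real or complex $N\times N$ Gaussian matrix with any mean and any pattern of correlations, provided that the covariance matrix of its real coordinates has bounded condition number. At each point of the complex plane, the log-modulus of the characteristic polynomial is within $O(\log N)$ of the predicted value with high probability, and this order is optimal. Smoothed eigenvalue counts are therefore predicted with error $O(\log N)$ at any scale and location, including the spectral edge. For complex matrices we also describe the support of the predicted density by a Perron--Frobenius condition. As a special case, we obtain a rigorous finite-$N$ form of the diagrammatic results of Kuczala and Sharpee, for comparable gains and reciprocal correlations bounded away from $\pm1$.
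\end{abstract}

\maketitle

Whether a large network damps or amplifies small perturbations at long times is decided by the eigenvalues of its connectivity matrix. Random matrices have long been used to model this question in ecology \cite{may} and neuroscience \cite{scs}. Independent, identically distributed (i.i.d.) connections give a disk of eigenvalues \cite{ginibre,tvk}, and a uniform correlation between opposite connections gives an ellipse \cite{sommers,no}. Kuczala and Sharpee \cite{ks} let both the variance and the reciprocal correlation change from one pair of nodes to another. By summing planar diagrams they found self-consistent equations for the large-$N$ density and a Perron--Frobenius condition for its boundary. Their calculation was checked numerically and carries no error estimate.

Rigorous work covers parts of this picture. Erd\H os, Kr\"uger and Renfrew \cite{ekr} analyzed such matrices outside the spectrum, under primitivity and regularity assumptions. Convergence on the macroscopic scale is known for matrices with an independent Ginibre component \cite{sniady}, for independent elements with general variance profiles \cite{ak24,hs}, for a constant reciprocal correlation with a symmetric doubly stochastic profile \cite{hs}, and for polynomials in GUE matrices \cite{ckmyz}. Local laws count eigenvalues in windows only slightly larger than their spacing. They are known for i.i.d.\ elements \cite{byy} and for independent elements with comparable variances \cite{aek}. In the bulk they are also known for centered matrices with decaying correlations, whose density is radial \cite{ak21}, and for the homogeneous elliptic ensemble \cite{ak22}. These last two results are the closest to ours. All of these local laws allow non-Gaussian elements, have errors $N^{\delta}$ for arbitrary $\delta>0$, and rely on a stability analysis of the equations of the particular model. Logarithmic precision has been reached for i.i.d.\ matrices \cite{logprec}, and deformations of i.i.d.\ matrices are studied quantitatively in \cite{sarapin,ccej}. We know of no local law for the ensemble of \cite{ks}.

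Here we prove a local law with logarithmic error for every Gaussian ensemble whose covariance is well conditioned. The correlations need not be reciprocal, decay with distance, or vary regularly with the indices. The mean is unrestricted, and one estimate covers the whole plane.

Let a network of $N\ge2$ nodes obey $\dot{\mathbf r}=-\mathbf r+J\mathbf r$, with $J=A+W$. The matrix $A\in\CC^{N\times N}$ is deterministic. The matrix $W$ is centered Gaussian, with real ($\beta=1$) or complex ($\beta=2$) elements; in the latter case all real and imaginary parts are jointly Gaussian. We write $\tr$ for the unnormalized trace, $\|\cdot\|$ for the operator norm, $\|B\|_2^2=\tr B^\dagger B$, and $\re B=(B+B^\dagger)/2$. Our assumption is that, for some $g>0$ and $\kappa\ge1$,
\begin{equation}
g^2\|B\|_2^2\ \le\ \beta N\,\E\big(\re\tr B^\dagger W\big)^2\ \le\ \kappa g^2\|B\|_2^2
\label{eq:hyp}
\end{equation}
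for all real ($\beta=1$) or all complex ($\beta=2$) matrices $B$. Thus $\kappa$ bounds the condition number of the covariance. The case $\kappa=1$ is the Ginibre ensemble with variance $g^2/N$.

The covariance enters through the maps $S[y]=\E WyW^\dagger$, $\tilde S[y]=\E W^\dagger yW$ and $T[y]=\E WyW$. For $z\in\CC$ and $\ep>0$, the self-consistent equations for three $N\times N$ matrices $a,c,d$ are
\begin{equation}
M\equiv\begin{bmatrix}a&-c^\dagger\\ c&d\end{bmatrix}
=\begin{bmatrix}\ep+S[d]&w\\ -w^\dagger&\ep+\tilde S[a]\end{bmatrix}^{-1},
\qquad w=z-A-T[c].
\label{eq:sc}
\end{equation}
They have exactly one solution with $a$ and $d$ positive definite. From it we define
\begin{equation}
2NL_\ep(z)=-\log\det M-\tr(aS[d])+\re\tr(cT[c]),\qquad
L=\lim_{\ep\downarrow0}L_\ep,\qquad \mu=\frac{\Delta L}{2\pi}.
\label{eq:L}
\end{equation}
As recalled below, $\mu$ is a probability measure. It is the distributional limit of the densities $\rho_\ep=(\pi N)^{-1}\pbar\tr c$, where $\p$ and $\pbar$ are the derivatives in $z$ and $\bar z$.

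\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $J$ be a Gaussian matrix as above satisfying \eqref{eq:hyp}, with eigenvalues $\zeta_1,\dots,\zeta_N$. For $x\ge0$ put
\[
\Ec=C\big[\kappa^2+\sqrt\kappa\,(\log N+x)\big].
\]
Then, for each $z\in\CC$,
\begin{equation}
\Prob\Big(\big|\log|\det(z-J)|-NL(z)\big|>\Ec\Big)\le e^{-x},
\label{eq:det}
\end{equation}
and, for each compactly supported $f\in C^2(\CC)$,
\begin{equation}
\Prob\Big(\Big|\sum_{k}f(\zeta_k)-N\int f\,d\mu\Big|>\Ec\,\|\Delta f\|_{L^1}\Big)\le e^{-x}.
\label{eq:local}
\end{equation}
\end{theorem}

The norm $\|\Delta f\|_{L^1}$ is unchanged when $f$ is translated or dilated. For bounded $\kappa$ and a fixed window shape, the error in \eqref{eq:local} is therefore $O(\log N)$ at any scale, and the failure probability can be made any fixed inverse power of $N$. Where the density is of order one, this resolves all scales much larger than $\sqrt{\log N/N}$.

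The order $\log N$ in \eqref{eq:det} cannot be lowered. For the real Ginibre ensemble with $A=0$ and $g=1$, Eq.~\eqref{eq:sc} at $z=0$ gives $c=0$ and $a=d\to1$, so $L(0)=-1/2$. On the other hand, $(\det J)^2$ is distributed as a product of independent variables $\chi_k^2/N$, $1\le k\le N$. Since $\log\chi_k^2$ has mean $\log k-1/k+O(k^{-2})$ and variance $O(1/k)$, the difference $\log|\det J|-NL(0)$ has mean $-\frac14\log N+O(1)$ and variance $O(\log N)$.

The proof proceeds as follows. We split off a Ginibre component from $W$, and show that it replaces the log-determinant by a maximum of regularized log-determinants, up to $O(\log N)$. At the maximizer, the Hilbert--Schmidt norm of the Green's function is automatically controlled. We show that this norm alone bounds the crossing diagrams of the remaining, correlated component. A comparison of two Hamilton--Jacobi equations then finishes the proof, without inverting a linearization of \eqref{eq:sc}. Afterwards we describe the boundary and specialize to reciprocal correlations.

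Several ingredients have precedents. Regularization by matrix Brownian motion is due to \'Sniady \cite{sniady}. The second moment of a determinant with Gaussian noise is classical \cite{fk}, and its comparison with the logarithm is central in \cite{hs}. The complex case of Lemma~\ref{lem:free} is a form of the subordination formula of \cite{zhong,byz}. Hamilton--Jacobi equations for regularized determinants appear in \cite{burda,dhk}, and approximate ones are a standard tool for disordered systems \cite{mourrat}. The reduction of Gaussian errors to crossing terms follows Bandeira, Boedihardjo and van Handel \cite{bbvh}; Lemma~\ref{lem:cross} is a Hilbert--Schmidt variant of their crossing estimate.

\paragraph{Green's functions.}
By scaling we take $g=1$ in all proofs. The letter $C$ denotes absolute constants. For a matrix or operator $Y$ put
\[
\widehat Y=\begin{bmatrix}0&Y\\-Y^\dagger&0\end{bmatrix},\qquad
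Z_z=\widehat{z-A},\qquad \Sigma[M]=\E\,\widehat WM\widehat W^\dagger .
\]
Let $\Cone$ be the closed convex cone of $2N\times2N$ matrices $\mathrm{diag}(p,q)+\widehat Y$ with $p,q\ge0$. If $Z\in\Cone$ and $\re Z>0$, then $Z^{-1}\in\Cone$ and $\det Z>0$. The trace of a product of two elements of $\Cone$ is real. The map $\Sigma$ preserves positivity, maps $\Cone$ into itself, and satisfies $\tr(M_1\Sigma[M_2])=\tr(M_2\Sigma[M_1])$. Equation~\eqref{eq:sc} is the case $Z=Z_z+\ep$ of
\begin{equation}
M^{-1}=Z+\Sigma[M].
\label{eq:mde}
\end{equation}

We use two known facts. First, for $\re Z>0$, Eq.~\eqref{eq:mde} has exactly one solution with $\re M>0$; this holds for any positivity preserving $\Sigma$ on a unital $C^*$-algebra \cite{hrs}. Second, write $W=\sum_k\xi_kW_k$ with independent standard real Gaussians $\xi_k$. Let $X=\sum_kW_k\otimes\mathsf s_k$, where the $\mathsf s_k$ are free standard semicircular variables with tracial state $\varphi$. Then the solution is \cite{lehner}
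\begin{equation}
M(Z)=(\mathrm{id}\otimes\varphi)\big[(Z-\widehat X)^{-1}\big].
\label{eq:freeM}
\end{equation}
In particular $M(Z)$ is analytic, and belongs to $\Cone$ if $Z$ does. If an independent summand of $W$ is multiplied by $\sqrt s$, then \eqref{eq:freeM} is an even analytic function of $\sqrt s$. It is therefore smooth in $s\ge0$.

For $Z\in\Cone$ with $\re Z>0$ define $\Fc(Z)=-\log\det M-\frac12\tr(M\Sigma[M])$. When $Z$ and $\Sigma$ are varied, the terms containing $\delta M$ cancel by \eqref{eq:mde}, which leaves
\begin{equation}
\delta\Fc=\tr(M\,\delta Z)+\tfrac12\tr\big(M\,(\delta\Sigma)[M]\big).
\label{eq:var}
\end{equation}
Multiplying out the blocks shows that $2NL_\ep=\Fc(Z_z+\ep)$, so $\p(2NL_\ep)=\tr c$. With $\Tr=\tr\otimes\varphi$ we also have
\begin{equation}
\Fc(Z_z+\ep)=\Tr\log(Y^\dagger Y+\ep^2),\qquad Y=z-A-X.
\label{eq:FK}
\end{equation}
Indeed, \eqref{eq:freeM} gives $\tr a=\tr d=\ep\Tr(Y^\dagger Y+\ep^2)^{-1}$. Thus both sides have derivative $\tr M$ in $\ep$, and both equal $2N\log\ep+o(1)$ as $\ep\to\infty$ (see also \cite{kargin,ckmyz}). Hence $L_\ep$ decreases to the logarithm of the Fuglede--Kadison determinant of $Y$. By Brown's theorem \cite{brown}, this limit is subharmonic and locally integrable, and $\Delta L/2\pi$ is a probability measure, the Brown measure of $A+X$.

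One elementary observation is used repeatedly. Let $G=(Z+\eta-\widehat V)^{-1}$, where $Z\in\Cone$, $\eta>0$ and $V$ is a random matrix, and let $h(\eta)=\E\tr G$. From $\re G=G^\dagger(\re Z+\eta)G\ge\eta G^\dagger G$ we get
\begin{equation}
\|G\|\le\frac1\eta,\qquad 0<h\le\frac{2N}{\eta},\qquad \E\|G\|_2^2\le\frac h\eta,\qquad \frac{d}{d\eta}\frac h\eta<0 .
\label{eq:ward}
\end{equation}
The last inequality holds because $dh/d\eta=-\E\re\tr G^2=\E\|G\|_2^2-2\E\|\re G\|_2^2<h/\eta$. The same statements hold for an operator such as $V=X$, with $\Tr$ in place of $\E\tr$.

\paragraph{Independent component.}
By the lower bound in \eqref{eq:hyp} we may write $W=W'+\Xi$. Here $\Xi$ is a real or complex Ginibre matrix, according to $\beta$, with $\E|\Xi_{ij}|^2=1/N$. The matrix $W'$ is centered Gaussian, independent of $\Xi$, and obeys the upper bound in \eqref{eq:hyp}. A prime marks objects built from $W'$, such as $\Sigma'$, $M'$, $\Fc'$ and $X'$. We first find the effect of $\Xi$ on the self-consistent equations.

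\begin{lemma}\label{lem:free}
Let $\Lambda(z)=\sup_{\eta>0}[\Fc'(Z_z+\eta)-N\eta^2]$. Then $2NL=\Lambda$ if $\beta=2$, and $|2NL-\Lambda|\le1$ if $\beta=1$.
\end{lemma}

\begin{proof}
Let $\Xi$ be complex and put $\alpha=\tr a/N=\tr d/N$. The contribution of $\Xi$ to $\Sigma[M]$ is $\alpha$ times the identity. By uniqueness,
\begin{equation}
M(Z_z+\ep)=M'(Z_z+\eta_\ep),\qquad \eta_\ep=\ep+\alpha,
\label{eq:sub}
\end{equation}
and so $2NL_\ep=\Fc'(Z_z+\eta_\ep)-N\alpha^2$. Let $h_z(\eta)=\tr M'(Z_z+\eta)$. The function $\Fc'(Z_z+\eta)-N(\eta-\ep)^2$ has derivative $\eta\,[h_z/\eta+2N\ep/\eta-2N]$. The bracket is strictly decreasing by \eqref{eq:ward}, and it vanishes at $\eta_\ep$. Therefore
\begin{equation}
2NL_\ep(z)=\max_{\eta>0}\big[\Fc'(Z_z+\eta)-N(\eta-\ep)^2\big].
\label{eq:hopflax}
\end{equation}
Fixing $\eta$ and letting $\ep\downarrow0$ gives $2NL\ge\Lambda$. Conversely, $\alpha\le1/\eta_\ep$ implies $\eta_\ep\le1+\ep$, so $2NL_\ep\le\Lambda+2N\ep(1+\ep)$.

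For $\beta=1$, replace $\Xi$ by $\sqrt\theta\,\Xi_{\mathbb R}+\sqrt{1-\theta}\,\Xi_{\CC}$, with independent real and complex Ginibre matrices. The preceding argument applies at $\theta=0$. The maps $S$ and $\tilde S$ do not depend on $\theta$, while $T[c]=T'[c]+\theta c^{\mathsf T}/N$. Hence \eqref{eq:var} gives $\p_\theta(2NL_\ep)=-\re\tr(cc^{\mathsf T})/N$. For every $\theta$ we have $\re M^{-1}\ge\alpha$, so $\alpha\|M\|_2^2\le\tr M=2N\alpha$. In particular
\begin{equation}
\|c\|_2^2\le N .
\label{eq:cbound}
\end{equation}
Thus $|\p_\theta(2NL_\ep)|\le1$. Integrate over $\theta\in[0,1]$ and let $\ep\downarrow0$.
\end{proof}

The same maximization describes the effect of $\Xi$ on an actual determinant. For $Y\in\CC^{N\times N}$ and $s>0$ put
\[
\Phi(Y,s)=\sup_{v>0}\big[\log\det(Y^\dagger Y+v)-v/s\big].
\]

\begin{lemma}\label{lem:gin}
The function $\Phi(\cdot,s)$ is $2s^{-1/2}$-Lipschitz for $\|\cdot\|_2$. For every deterministic $Y$ and $x\ge0$,
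\[
\Prob\Big(\big|\log|\det(Y+\Xi)|^2-\Phi(Y,1/N)\big|>16\log N+8x\Big)\le4e^{-x}.
\]
\end{lemma}

\begin{proof}
Write $\sigma=1/N$. For the upper tail, expand $\det(Y+\Xi)$ in minors of $\Xi$ and complementary minors of $Y$. Distinct minors of $\Xi$ are orthogonal, and one of order $k$ has mean square modulus $k!\,\sigma^k$. Let $e_j$ be the elementary symmetric functions of the eigenvalues of $Y^\dagger Y$. The Cauchy--Binet formula gives
\[
\E|\det(Y+\Xi)|^2=\sum_{k=0}^Nk!\,\sigma^ke_{N-k}=\int_0^\infty e^{-u}\det(Y^\dagger Y+\sigma u)\,du\le(2N+2)\,e^{\Phi(Y,\sigma)}.
\]
The inequality holds because the integrand is at most $e^{\Phi(Y,\sigma)}$ and has logarithmic derivative at most $-1/2$ for $u\ge2N$. By Markov's inequality, the upper tail has probability at most $e^{-x}$.

For the lower tail, let $f_\eta(Y)=\log\det(Y^\dagger Y+\eta^2)$ and $R=\tr(Y^\dagger Y+\eta^2)^{-1}$, and set
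\[
\Phi_\ep(Y,s)=\max_{\eta>0}\big[f_\eta(Y)-(\eta-\ep)^2/s\big].
\]
The maximizer is the unique root of $R+\ep/(s\eta)=1/s$. The left side has a strictly negative $\eta$-derivative, so $\Phi_\ep$ is smooth. At the maximizer,
\begin{equation}
\eta R=(\eta-\ep)/s,\qquad R\le1/s,\qquad \eta\le\ep+\sqrt{Ns}.
\label{eq:crit}
\end{equation}
As in Lemma~\ref{lem:free}, $\Phi_\ep\to\Phi$ pointwise when $\ep\downarrow0$.

Let $\p_{ij}=\p/\p Y_{ij}$ and $H=(Y^\dagger Y+\eta^2)^{-1}Y^\dagger$, so that $\|H\|_2^2\le R$. Direct differentiation gives
\[
\p_{ij}f_\eta=H_{ji},\qquad \p_{ij}^2f_\eta=-(H_{ji})^2,\qquad \sum_{i,j}\p_{ij}\pbar_{ij}f_\eta=\eta^2R^2 .
\]
Let $\Xi_t$ be the real or complex matrix Brownian motion with $\Xi_\sigma=\Xi$. Its generator $\mathcal D$ is $\sum\p_{ij}\pbar_{ij}$ in the complex case. In the real case it has the additional term $\re\sum\p_{ij}^2$. In both cases $\mathcal Df_\eta\ge\eta^2R^2-R$.

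Freezing $\eta$ at the maximizer for a given $(Y,s)$ produces a function that touches $\Phi_\ep$ from below at that point. The first derivatives of the two functions agree there, and the Hessian of $\Phi_\ep$ is the larger. With \eqref{eq:crit} this yields
\begin{equation}
|\nabla_Y\Phi_\ep|^2=4\|H\|_2^2\le\frac4s,\qquad
(\mathcal D-\p_s)\Phi_\ep\ge\eta^2R^2-R-\frac{(\eta-\ep)^2}{s^2}\ge-\frac1s .
\label{eq:subsol}
\end{equation}
The first bound proves the Lipschitz claim.

Put $s_0=\sigma N^{-3}e^{-2x}$ and $\ell=\log(1+\sigma/s_0)$, so that $x\le\ell\le4\log N+2x$. Apply It\^o's formula to $\Phi_\ep(Y+\Xi_t,\sigma+s_0-t)$ on $0\le t\le\sigma$. By \eqref{eq:subsol}, the total drift is at least $-\ell$ and the martingale part has quadratic variation at most $4\ell$. The martingale thus ends below $-3\ell$ with probability at most $e^{-9\ell/8}\le e^{-x}$. Letting $\ep\downarrow0$ and using that $\Phi$ increases in $s$, we obtain
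\begin{equation}
\Prob\big(\Phi(Y+\Xi,s_0)<\Phi(Y,\sigma)-4\ell\big)\le e^{-x}.
\label{eq:lower}
\end{equation}

Finally, $\Phi(Y+\Xi,s_0)=\log|\det(Y+\Xi)|^2$ whenever $\|(Y+\Xi)^{-1}\|_2^2\le1/s_0$, since the function of $v$ being maximized is then decreasing. We have $\|(Y+\Xi)^{-1}\|_2^2=\sum_j\delta_j^{-2}$, where $\delta_j$ is the distance from column $j$ to the span of the other columns. Condition on those columns and choose a unit vector orthogonal to them. Its inner product with column $j$ has a real or imaginary part that is Gaussian with variance at least $\sigma/2$. Hence $\Prob(\delta_j<u)\le2u/\sqrt\sigma$. Taking $u=\sqrt{Ns_0}$ and summing over $j$, the required bound on the inverse fails with probability at most $2e^{-x}$. Together with \eqref{eq:lower}, this controls the lower tail.
\end{proof}

\paragraph{Correlated component.}
Write $\widehat{W'}=\sum_k\xi_kV_k$ with independent standard real Gaussians $\xi_k$, and put $\gamma=2\kappa/N$. The upper bound in \eqref{eq:hyp} and duality give
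\begin{equation}
\Big\|\sum_kb_kV_k\Big\|_2^2\le\gamma\sum_k|b_k|^2,\qquad \sum_k|\tr(V_kB)|^2\le\gamma\|B\|_2^2 .
\label{eq:frame}
\end{equation}
The first inequality is obtained for real $b_k$. It extends to complex $b_k$ because the $V_k$ are anti-Hermitian, so that their Gram matrix is real. The second then follows for every complex $B$. The next lemma bounds a pair of crossing contractions, the kind of term that the planar approximation discards.

\begin{lemma}\label{lem:cross}
For all $2N\times2N$ matrices $G_1,\dots,G_4$,
\[
\Big|\sum_{k,l}\tr(V_kG_1V_lG_2V_kG_3V_lG_4)\Big|\le\gamma^2\prod_{j=1}^4\|G_j\|_2 .
\]
\end{lemma}

\begin{proof}
Take singular value decompositions $G_j=\sum_p\omega^j_p\,u^j_p(v^j_p)^\dagger$, with complete orthonormal bases. Put $\omega_{pqrt}=\omega^1_p\omega^2_q\omega^3_r\omega^4_t$. The sum to be bounded equals $\sum_{p,q,r,t}\omega_{pqrt}\Gamma_{pqrt}\tilde\Gamma_{pqrt}$, where
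\[
\Gamma_{pqrt}=\sum_k\big(v^{4\dagger}_tV_ku^1_p\big)\big(v^{2\dagger}_qV_ku^3_r\big),\qquad
\tilde\Gamma_{pqrt}=\sum_l\big(v^{1\dagger}_pV_lu^2_q\big)\big(v^{3\dagger}_rV_lu^4_t\big).
\]
For fixed $p,t$, the two bounds \eqref{eq:frame} give $\sum_{q,r}|\Gamma_{pqrt}|^2=\|\sum_k(v^{4\dagger}_tV_ku^1_p)V_k\|_2^2\le\gamma^2$. Likewise $\sum_{p,t}|\Gamma_{pqrt}|^2\le\gamma^2$ for fixed $q,r$. By the Cauchy--Schwarz inequality,
\[
\sum\omega|\Gamma|^2\le\Big(\sum(\omega^1_p\omega^4_t)^2|\Gamma|^2\Big)^{1/2}\Big(\sum(\omega^2_q\omega^3_r)^2|\Gamma|^2\Big)^{1/2}\le\gamma^2\prod_j\|G_j\|_2 .
\]
The same bound holds for $\sum\omega|\tilde\Gamma|^2$, using the pairs $(p,q)$ and $(r,t)$. One more application of Cauchy--Schwarz, with weights $\omega$, proves the claim.
\end{proof}

We now switch on $W'$ gradually. For $0\le s\le1$ let $F_s(Z)=\E\log\det(Z-\sqrt s\,\widehat{W'})$, and let $\Fc_s$ be the function $\Fc$ for the map $s\Sigma'$. Thus $\Fc_1=\Fc'$. With $\eta_0=\sqrt{\kappa/N}$, define for $Z\in\Cone$
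\[
\Psi_s(Z)=\max_{\eta\ge\eta_0}\big[F_s(Z+\eta)-N\eta^2\big],\qquad
\Psi^{\rm sc}_s(Z)=\max_{\eta\ge\eta_0}\big[\Fc_s(Z+\eta)-N\eta^2\big].
\]

\begin{lemma}\label{lem:hj}
For every $z\in\CC$, $|\Psi_1(Z_z)-\Psi_1^{\rm sc}(Z_z)|\le40\kappa^2$.
\end{lemma}

\begin{proof}
In both problems the $\eta$-derivative has the form $h(\eta)-2N\eta$, with $h$ as in \eqref{eq:ward}. Each problem therefore has a unique maximizer. It lies in $[\eta_0,\max(1,\eta_0)]$, depends continuously on $(s,Z)$, and satisfies $h\le2N\eta$. Let $G=(Z+\eta-\sqrt s\,\widehat{W'})^{-1}$ at the maximizer of the first problem, and let $\bar G=\E G$. Let $M$ solve $M^{-1}=Z+\eta+s\Sigma'[M]$ at the maximizer of the second. Both $\bar G$ and $M$ are bounded continuous functions from $[0,1]\times\Cone$ to $\Cone$.

By \eqref{eq:ward} and $h\le2N\eta$, we have $\E\|G\|_2^2\le2N$. By the resolvent identity and \eqref{eq:frame}, $\|G\|_2$ is a Lipschitz function of $\xi$ with constant $\sqrt\gamma/\eta_0^2\le\sqrt{2N}$. The Gaussian Poincar\'e inequality $\Var u\le\E|\nabla u|^2$, applied to $u=\|G\|_2^2$, gives $\Var u\le16N^2$. Hence $\E\|G\|_2^4\le20N^2$.

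Next we use the Gaussian covariance identity
\[
\E[u_1u_2]-\E u_1\,\E u_2=\int_0^1\sum_l\E\big[\p_lu_1(\xi)\,\p_lu_2(\xi^\theta)\big]\,d\theta,
\]
where $\xi^\theta=\theta\xi+\sqrt{1-\theta^2}\,\tilde\xi$ and $\tilde\xi$ is an independent copy of $\xi$. Write $G_\theta=G(\xi^\theta)$. Since $\p_lG=\sqrt s\,GV_lG$ and $\Sigma'[G]=-\sum_kV_kGV_k$,
\[
\nu\equiv\E\tr(G\Sigma'[G])-\tr(\bar G\Sigma'[\bar G])
=-s\int_0^1\sum_{k,l}\E\tr(V_kGV_lGV_kG_\theta V_lG_\theta)\,d\theta .
\]
Lemma~\ref{lem:cross} gives $|\nu|\le\gamma^2\,\E\|G\|_2^4\le80\kappa^2$, uniformly on $[0,1]\times\Cone$.

Let $Z(s)$ be a $C^1$ curve in $\Cone$. The heat equation gives $\p_sF_s=\frac12\E\tr(G\Sigma'[G])$, and \eqref{eq:var} gives the derivatives of $\Fc_s$. The maximizers are unique and lie in a compact interval, so they may be held fixed when the maxima are differentiated. Using the symmetry of $\Sigma'$, we find
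\begin{equation}
\frac{d}{ds}\big(\Psi_s-\Psi_s^{\rm sc}\big)(Z(s))
=\frac\nu2+\tr\Big((\bar G-M)\big(\dot Z+\tfrac12\Sigma'[\bar G+M]\big)\Big).
\label{eq:transport}
\end{equation}
Choose the curve to solve $\dot Z=-\frac12\Sigma'[\bar G+M]$ backward from $Z(1)=Z_z$. The field $\frac12\Sigma'[\bar G+M]$ is continuous, bounded and $\Cone$-valued. The Euler polygons run backward from $s=1$ therefore stay in $\Cone$, and Peano's argument gives a solution in $\Cone$ on all of $[0,1]$. Along it the trace in \eqref{eq:transport} vanishes. Since $F_0=\Fc_0=\log\det$, we have $\Psi_0=\Psi_0^{\rm sc}$, and integration proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y=z-A-W'$ and $\Phi=\Phi(Y,1/N)$. We first exchange the expectation and the maximum:
\begin{equation}
0\le\E\Phi-\Psi_1(Z_z)\le\kappa+2\sqrt\kappa\log N .
\label{eq:exchange}
\end{equation}
Put $u(v)=\log\det(Y^\dagger Y+v)-Nv$ and $v_0=\kappa/N$. Then $\Phi=\sup_{v>0}u$ and $\Psi_1(Z_z)=\max_{v\ge v_0}\E u$, which gives the left inequality. The determinant increases in $v$, so $\Phi\le\kappa+\max_{v\ge v_0}u$. Also $du/dv=R-N$, where $R=\tr(Y^\dagger Y+v)^{-1}\le N/v$. If $v_0\ge1$, both restricted maxima are attained at $v_0$ and \eqref{eq:exchange} follows. Otherwise let $v_*\in[v_0,1]$ maximize $\E u$ over $v\ge v_0$. Then
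\begin{equation}
\max_{v\ge v_0}u-u(v_*)\le\int_{v_0}^{v_*}(N-R)_+\,dv+\int_{v_*}^1(R-N)_+\,dv .
\label{eq:tworanges}
\end{equation}
We have $|\nabla_YR|^2=4\|Y(Y^\dagger Y+v)^{-2}\|_2^2\le4R/v^2$. The Poincar\'e inequality and \eqref{eq:hyp} give $\Var R\le4\kappa\,\E R/(Nv^2)$. On the second range in \eqref{eq:tworanges}, $\E R\le N$, so $(R-N)_+\le|R-\E R|$. On the first, $\E R\ge N$, so $(N-R)_+\le(N/\E R)\,|R-\E R|$. In both cases the integrand has mean at most $2\sqrt\kappa/v$. Since $v_0\ge1/N$, this proves \eqref{eq:exchange}.

Because $\Fc'(Z_z+\eta)$ increases in $\eta$, we have $0\le\Lambda(z)-\Psi_1^{\rm sc}(Z_z)\le\kappa$. Lemmas~\ref{lem:free} and~\ref{lem:hj} together with \eqref{eq:exchange} now give
\[
|\E\Phi-2NL(z)|\le43\kappa^2+2\sqrt\kappa\log N .
\]
By Lemma~\ref{lem:gin} and \eqref{eq:hyp}, $\Phi$ is a $2\sqrt\kappa$-Lipschitz function of $\xi$. Gaussian concentration gives $\Prob(|\Phi-\E\Phi|>\sqrt{8\kappa x})\le2e^{-x}$. Finally $z-J=Y-\Xi$, and Lemma~\ref{lem:gin} applies conditionally on $W'$. Adding the three errors and replacing $x$ by $x+\log6$ proves \eqref{eq:det}.

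For \eqref{eq:local}, let $Q(z)=\log|\det(z-J)|-NL(z)$. Then
\[
\sum_kf(\zeta_k)-N\int f\,d\mu=\frac1{2\pi}\int Q\,\Delta f\,d^2z .
\]
By \eqref{eq:det}, $|Q(z)|\le C[\kappa^2+\sqrt\kappa(\log N+U_z)]$, where $U_z\ge0$ and $\Prob(U_z>x)\le e^{-x}$. Hence $\E e^{U_z/2}\le2$. Let $U$ be the average of $U_z$ with weight $|\Delta f|/\|\Delta f\|_{L^1}$. Jensen's inequality gives $\E e^{U/2}\le2$, so $\Prob(U>2x+2\log2)\le e^{-x}$. This proves \eqref{eq:local} after enlarging $C$.
\end{proof}

\paragraph{Density and boundary.}
For complex elements the measure $\mu$ can be described more explicitly. Setting $\ep=0$ and $a=d=0$ in \eqref{eq:sc} leaves an equation for $c$ alone. To each of its solutions we attach a linear map $K_c$ on matrices:
\begin{equation}
c=(z-A-T[c])^{-1},\qquad K_c[y]=c\,S[y]\,c^\dagger .
\label{eq:outer}
\end{equation}
Let $\lambda_1$ denote the spectral radius.

\begin{theorem}\label{thm:boundary}
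Assume \eqref{eq:hyp} with $\beta=2$.

(i) The measure $\mu$ has a density $\rho\le1/(\pi g^2)$. Its support is the closure of an open set on which the solution of \eqref{eq:sc} has a real analytic limit as $\ep\downarrow0$. There $a,d>0$ and $\rho=(\pi N)^{-1}\pbar\tr c>0$.

(ii) For each $z$, Eq.~\eqref{eq:outer} has at most one solution with $\lambda_1(K_c)\le1$. The point $z$ lies outside $\supp\mu$ if and only if there is a solution with $\lambda_1(K_c)<1$. At each boundary point of $\supp\mu$ there is a solution with $\lambda_1(K_c)=1$.
\end{theorem}

The proof is in the Appendix. This deterministic statement is closer to earlier work than Theorem~\ref{thm:main}. The density bound is due to Belinschi, Yin and Zhong \cite{byz}, and for analyticity see \cite{zhong}. Condition \eqref{eq:outer} extends those of \cite{ks,ekr}. Supports were identified for independent elements in \cite{ak24}, and for polynomials in semicircular variables in \cite{ckmyz} through a related analysis of linear pencils. Combining the two theorems allows sharp windows, as is also shown in the Appendix.

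\begin{corollary}
Assume \eqref{eq:hyp} with $\beta=2$, and let $D\subset\CC$ be a compact convex set of diameter at most $bg$. With probability at least $1-2e^{-x}$,
\[
\big|\#\{k:\zeta_k\in D\}-N\mu(D)\big|\le C\big(b\sqrt{N\Ec}+\Ec\big).
\]
\end{corollary}

For example, let $D$ be the part of a disk that lies in $\re z\ge1$. For bounded $\kappa$ and $b$, the number of non-decaying modes of the network with eigenvalue in that disk is predicted up to $O(\sqrt{N\log N})$.

\paragraph{Reciprocal covariances.}
We now return to the ensemble of \cite{ks}. It has $A=0$ and complex elements with
\[
\E|J_{ij}|^2=g_{ij}^2/N,\qquad \E J_{ij}J_{ji}=\tau_{ij}g_{ij}g_{ji}/N,
\]
and no other nonzero second moments. Suppose that $0<g_-\le g_{ij}\le g_+$ and $|\tau_{ij}|\le\tau<1$. For $i\ne j$, the quantity $2N\,\E[\re(b_1J_{ij}+b_2J_{ji})]^2$ lies between $1-\tau$ and $1+\tau$ times $|b_1|^2g_{ij}^2+|b_2|^2g_{ji}^2$. The analogous bound holds on the diagonal. Different pairs are independent, so \eqref{eq:hyp} holds with
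\[
g^2=(1-\tau)g_-^2,\qquad \kappa=\frac{1+\tau}{1-\tau}\,\frac{g_+^2}{g_-^2}.
\]
The map $\Sigma$ preserves the algebra of matrices with diagonal blocks. By existence in that algebra and uniqueness in the full one, $a$, $c$ and $d$ are diagonal. Equation~\eqref{eq:sc} becomes
\begin{gather*}
a_i=\hat a_i/q_i,\qquad d_i=\hat d_i/q_i,\qquad c_i=\bar w_i/q_i,\qquad q_i=\hat a_i\hat d_i+|w_i|^2,\\
\hat a_i=\ep+\frac1N\sum_jg_{ji}^2a_j,\qquad \hat d_i=\ep+\frac1N\sum_jg_{ij}^2d_j,\qquad
w_i=z-\frac1N\sum_j\tau_{ij}g_{ij}g_{ji}c_j .
\end{gather*}
These are the equations of Kuczala and Sharpee. Outside the support and on its boundary, the solution in Theorem~\ref{thm:boundary}(ii) is the limit of these diagonal matrices $c$ (see Appendix). There $\lambda_1(K_c)$ is the Perron--Frobenius eigenvalue of $K_{ij}=|c_i|^2g_{ij}^2/N$, which recovers their boundary condition. No continuity of $g_{ij}$ or $\tau_{ij}$ is needed.

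Theorem~\ref{thm:main} also covers independent real pairs with these variances and reciprocal covariances, together with independent real diagonal elements. The same $\kappa$ works, and the equations hold with $\tau_{ii}=1$. The estimate \eqref{eq:local} then includes windows that meet the real axis.

\paragraph{Block structured gains.}
Let the elements be complex, and let $g_{ij}>0$ and $\tau_{ij}\in(-1,1)$ depend only on the populations of $i$ and $j$. Keep these values and the finitely many population fractions fixed. By uniqueness the solution is constant on each population, so $\mu$ does not depend on $N$. Equation~\eqref{eq:local} with $x=2\log N$ and the Borel--Cantelli lemma show that the eigenvalue distribution converges weakly to $\mu$ almost surely. In particular, every neighborhood of a boundary point eventually contains a positive fraction of the eigenvalues.

The method has limits. It uses Gaussian elements and the lower bound in \eqref{eq:hyp}, so it does not cover vanishing gains or $|\tau_{ij}|=1$ off the diagonal. The condition number may grow with $N$: the error in \eqref{eq:det} is $o(N)$ as long as $\kappa=o(\sqrt N)$. An error of order $\log N$ cannot exclude a few outlying eigenvalues, and we claim no upper bound on the rightmost one. For reciprocal correlations with regular profiles, confinement of the spectrum is treated in \cite{ekr}.

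To summarize, for Gaussian matrices with well-conditioned covariance the planar equations give the log-determinant up to $O(\log N)$, whatever the mean and the pattern of correlations. They can therefore be applied to a single finite network, at nearly the resolution of individual eigenvalues.

\appendix
\section{Appendix}

Throughout the Appendix, $\beta=2$ and $g=1$.

\paragraph{Derivation of the density.}
Let $Y=z-A-X'$, $P=(Y^\dagger Y+v)^{-1}$ and $\tilde P=(YY^\dagger+v)^{-1}$. By \eqref{eq:FK} and \eqref{eq:hopflax}, $2NL_\ep$ is the maximum over $v>0$ of
\[
u(z,v)=\Tr\log(Y^\dagger Y+v)-N(\sqrt v-\ep)^2 .
\]
The maximum is nondegenerate and is attained at $v=\eta_\ep^2$, where $\Tr P\le N$. Implicit differentiation gives $\p\pbar(2NL_\ep)=u_{z\bar z}+|u_{zv}|^2/|u_{vv}|$, that is,
\begin{equation}
\pi N\rho_\ep=v\Tr P\tilde P+\frac{|\Tr P^2Y^\dagger|^2}{\Tr P^2+\frac12N\ep v^{-3/2}} .
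\label{eq:density}
\end{equation}
By Cauchy--Schwarz the two terms are at most $v\Tr P^2$ and $\Tr PY^\dagger YP$. These add up to $\Tr P\le N$. Hence $\rho_\ep\le1/\pi$, and the bound passes to $\mu$.

Define the open set
\[
\Bc=\{z:\ h_z(\eta)>2N\eta\ \text{ for some }\eta>0\},
\]
and recall that $\eta_\ep$ is the unique root of $h_z(\eta)=2N(\eta-\ep)$. For $z\in\Bc$, \eqref{eq:ward} shows that $h_z(\eta)=2N\eta$ has a unique positive root $\eta(z)$, and that this root is simple. By the implicit function theorem, $\eta(z)$ is real analytic and $\eta_\ep\to\eta(z)$. By \eqref{eq:sub}, $M$ converges to the real analytic function $M'(Z_z+\eta(z))$, whose real part is positive definite. The supremum in Lemma~\ref{lem:free} is attained at $\eta(z)$. Thus $\p(2NL)=\tr c$ and \eqref{eq:density} hold on $\Bc$ with $\ep=0$. The first term in \eqref{eq:density} is positive, so $\rho>0$ on $\Bc$ and
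\begin{equation}
\overline{\Bc}\subset\supp\mu .
\label{eq:incl}
\end{equation}
For $z\notin\Bc$ we have $\eta_\ep\to0$. Indeed, a positive limit point would solve $h_z(\eta)=2N\eta$, and strict monotonicity of $h_z/\eta$ would put $z$ in $\Bc$.

\paragraph{Solutions outside the bulk.}
Let $c$ solve \eqref{eq:outer}. Since $\Xi$ is complex, $T=T'$ and $S[y]=S'[y]+(\tr y)/N$. Thus $K_c$ sends nonzero positive semidefinite matrices to positive definite ones. By the Krein--Rutman theorem \cite{kr}, $\lambda_1(K_c)$ is then an algebraically simple eigenvalue with a positive definite eigenvector $y$. With $K'_c[y]=cS'[y]c^\dagger$, the eigenvalue equation reads $\lambda_1(K_c)\,y=K'_c[y]+cc^\dagger(\tr y)/N$. Taking the trace, and noting that the last term is positive definite, we get
\begin{equation}
\|c\|_2^2\le N\lambda_1(K_c),\qquad \lambda_1(K'_c)<\lambda_1(K_c).
\label{eq:pf}
\end{equation}
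The map $\tilde K_c[y]=c^\dagger\tilde S[y]c$ has the same spectral radius as $K_c$, because its adjoint is $y\mapsto S[cyc^\dagger]$. The same holds for the primed maps.

Let $c_1$ and $c_2$ be solutions at the same $z$, both with $\lambda_1\le1$, and put $\mathcal T[y]=c_1T[y]c_2=\sum_kc_1W'_k\,y\,W'_kc_2$. The Cauchy--Schwarz inequality for sums of matrices gives
\[
\|\mathcal T^n[y]\|\le\|y\|\,\big\|(K'_{c_1})^n[1]\big\|^{1/2}\,\big\|(\tilde K'_{c_2})^n[1]\big\|^{1/2},
\]
so $\lambda_1(\mathcal T)<1$ by \eqref{eq:pf}. Since $c_1-c_2=\mathcal T[c_1-c_2]$, we conclude that $c_1=c_2$. The same bound shows that the linearization $1-cT[\cdot]c$ of \eqref{eq:outer} is invertible when $\lambda_1(K_c)\le1$. Every such solution therefore lies on a locally unique holomorphic branch $c(z)$. Along a branch, $\lambda_1(K_c)$ is real analytic because it is simple.

Such a solution exists at every $z\notin\Bc$. There $a,d\to0$ as $\ep\downarrow0$, while $c$ stays bounded by \eqref{eq:cbound}. Any limit point of $c$ solves \eqref{eq:outer}. The lower right block of $\re M=M(\re M^{-1})M^\dagger$ gives $d\ge cS[d]c^\dagger$ with $d>0$. Hence $\lambda_1(K_c)\le1$ for each $\ep>0$, and also in the limit. By uniqueness, $c$ converges.

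\paragraph{Derivation of the boundary.}
Let $\Omega$ be the set of $z$ at which \eqref{eq:outer} has a solution with $\lambda_1<1$. By the preceding paragraph, $\Omega$ is open and this solution $c(z)$ is holomorphic on it. Fix $z\in\Omega$ and linearize \eqref{eq:sc} at $\ep=0$, $a=d=0$, $c=c(z)$:
\[
(1-\tilde K_c)[\delta a]=c^\dagger c\,\delta\ep,\qquad (1-K_c)[\delta d]=cc^\dagger\,\delta\ep,\qquad \delta c-cT[\delta c]c=0 .
\]
All three maps on the left are invertible, so the implicit function theorem gives a solution for small $\ep$, with $a$ and $d$ Hermitian. The Neumann series shows that their $\ep$-derivatives at zero are positive definite. For small $\ep>0$ this is therefore the solution with $a,d>0$. It follows that $\p(2NL_\ep)\to\tr c(z)$ on $\Omega$, and the convergence is bounded by \eqref{eq:cbound}. The limit is holomorphic, so $\Delta L=0$ on $\Omega$, and $\Omega$ is disjoint from $\supp\mu$.

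Conversely, let $D$ be an open disk disjoint from $\Bc$. We claim that $D\subset\Omega$. On $D$ the solution with $\lambda_1\le1$ exists, is unique, and is bounded by \eqref{eq:pf}. It is therefore continuous, and hence holomorphic. Each $K_c^n[1]$ has the form $B(z)B(z)^\dagger$ with a holomorphic rectangular matrix $B$, so $n^{-1}\log\|K_c^n[1]\|$ is subharmonic. Along $n=2^m$ these functions decrease to $\log\lambda_1(K_c)$, which is thus subharmonic. If $\lambda_1=1$ at some point of $D$, the maximum principle gives $\lambda_1\equiv1$ on $D$.

Suppose that this happens, and continue $c(z)$ along a ray from the center of $D$. Real analyticity keeps $\lambda_1\equiv1$ near each point reached, so $\|c\|_2^2\le N$. The continuation cannot stop at a finite point: by boundedness and uniqueness, $c$ converges there to a solution with $\lambda_1=1$, and the local branch through that solution extends it. Far along the ray, boundedness and \eqref{eq:outer} force $c\to0$. Then $\lambda_1\to0$, a contradiction. This proves the claim.

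Together with \eqref{eq:incl}, we have shown
\[
\CC\setminus\overline{\Bc}\ \subset\ \Omega\ \subset\ \CC\setminus\supp\mu\ \subset\ \CC\setminus\overline{\Bc},
\]
so these sets coincide. A boundary point of $\supp\mu$ belongs to neither $\Bc$ nor $\Omega$. It therefore has a solution with $\lambda_1=1$. This completes the proof of Theorem~\ref{thm:boundary}.

\paragraph{Counting in convex sets.}
Put $\delta=\sqrt{\Ec/N}$. Let $D_+$ be the set of points within distance $\delta$ of $D$, and $D_-$ the set of points farther than $\delta$ from its complement. Convolve their indicator functions with a standard mollifier of radius $\delta$. This gives $0\le f_-\le\mathbf 1_D\le f_+\le1$ with $|\Delta f_\pm|\le C\delta^{-2}$. The functions $\Delta f_\pm$ and $f_+-f_-$ vanish outside the $2\delta$-neighborhood of $\p D$. By convexity, that neighborhood has area at most $C\delta(b+\delta)$. Applying \eqref{eq:local} to $f_\pm$ and using $\rho\le1/\pi$, the counting error is at most
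\[
C(b+\delta)\big(\Ec/\delta+N\delta\big)=2C\big(b\sqrt{N\Ec}+\Ec\big)
\]
with probability at least $1-2e^{-x}$. This proves the Corollary.

\end{document}
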